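\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}

\title{UCB Policies for Arbitrary Reward Classes:\\ Logarithmic Regret and Continuity of the Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Logarithmic regret in multi-armed bandit (MAB) problems is usually derived from a quantitative assumption, such as a known support, a known moment bound, or a known ratio between two moments. We determine what is actually needed. Let $\cD$ be any class of reward distributions that have finite means and densities with respect to a common measure. We prove that some policy has a locally uniform logarithmic regret bound on $\cD$ if and only if the mean is continuous on $\cD$ in total variation. Otherwise no locally uniform sublinear bound exists. One family of UCB policies, built on histograms, serves all these classes, including classes that have no useful finite-sample confidence bound for the mean. Its leading constant is that of Burnetas and Katehakis, with relative entropy replaced by a power divergence of any order $\alpha<1$. A lower bound identifies the limit $\alpha\to1$ as the best constant that is stable under small perturbations, and an example shows that one policy cannot always reach this limit. For every convex class, one policy attains the Burnetas--Katehakis bound itself whenever the best mean is not the largest the class allows. As an application, a relationship $v_p\le\psi(v_q)$ between two central moments permits logarithmic regret if and only if $\psi(v)=O(v^{p/q})$. Thus the moment ratio of Liu, Zheng and Zhou has the fastest admissible growth.
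\end{abstract}

\section{Introduction}

In the classical MAB model, a player selects one of $K\ge2$ arms at each time step. Arm $i$ produces i.i.d.\ rewards $X_{i,1},X_{i,2},\dots$ from an unknown distribution $F_i$ with mean $\theta_i=\mu(F_i)$, independently of the other arms. A policy is a Borel, possibly randomized, rule that selects the next arm from past observations. It does not know the horizon. We label the arms so that $\theta_1$ is the largest mean, and we write $\Delta_i=\theta_1-\theta_i$. If $s_i(T)$ counts the pulls of arm $i$ up to time $T$, the regret of a policy $\pi$ on the instance $\cF=(F_1,\dots,F_K)$ is
\[
 \mathcal R_\pi^{\cF}(T)=\sum_{i:\Delta_i>0}\Delta_i\,\E_{\cF}[s_i(T)].
\]
The player's prior knowledge is a class $\cD$ of distributions with finite means that contains every $F_i$. A policy is \emph{consistent} if its regret is $o(T^a)$ for every $a>0$ on every instance in $\cD^K$. Extending Lai and Robbins~\cite{LR}, Burnetas and Katehakis~\cite{BK} proved that every consistent policy satisfies
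\begin{equation}\label{eq:BK}
 \liminf_{T\to\infty}\frac{\E_{\cF}[s_i(T)]}{\log T}\ge\frac1{I_1(F_i,\theta_1)},
 \qquad I_1(F,x):=\inf\{\KL(F,H):H\in\cD,\ \mu(H)>x\},
\end{equation}
for each suboptimal arm. We use $\inf\emptyset=1/0=\infty$ and $1/\infty=0$.

Upper bounds of order $\log T$ have mostly been obtained one class at a time. Auer, Cesa-Bianchi and Fischer~\cite{ACF} gave finite-time bounds for upper confidence bound (UCB) policies with bounded rewards. Bubeck, Cesa-Bianchi and Lugosi~\cite{BCL} needed only a known bound on one moment, and Lattimore~\cite{Lat} only a known bound on the kurtosis. Liu, Zheng and Zhou~\cite{LZZ} treated light-tailed classes, as well as heavy-tailed classes whose absolute central moments $v_l=\E|X-\E X|^l$ obey
\begin{equation}\label{eq:ratio}
 v_p\le C_{p,q}\,v_q^{p/q},\qquad p>q>1.
\end{equation}
They also observed that a player who does not know $C_{p,q}$ can achieve regret $\omega(T)\log T$, with $\omega$ tending to infinity as slowly as desired. The extra factor is then unavoidable; see also~\cite{Lat,Ash}. This raises the question that we address: \emph{which prior knowledge removes the factor $\omega(T)$, and what leading constant does it buy?}

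\subsection{From Moment Conditions to Arbitrary Reward Classes}

A class is \emph{dominated} if all its members have densities with respect to one $\sigma$-finite measure on $\mathbb R$. We may take this measure to be a probability measure $\lambda$. Every class of continuous densities, every class of integer-valued distributions, and every class of mixtures of the two is dominated. Let $\cL$ be the set of all distributions with a density with respect to $\lambda$. The densities of $F,G,H$ are written $f,g,h$, and integrals are taken with respect to $\lambda$. The total variation norm is $\|F-G\|=\int|f-g|$. Continuity refers to this norm unless we say otherwise.

A finite-time regret bound holds for all $T$, with a constant that does not blow up under a slight change of the instance as long as the gap stays away from zero. The following definition retains only this feature of the bounds in \cite{ACF,BCL,Lat,LZZ}.

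\begin{definition}\label{def:lu}
A policy has a \emph{locally uniform bound of order $\varphi$} on $\cD$ if, for every $\cF\in\cD^K$ and $\epsilon>0$, there are $\delta>0$ and $C<\infty$ such that
\[
 \E_{\cG}[s_i(T)]\le C\varphi(T)\qquad\text{for all }T\ge2,
\]
whenever $\cG\in\cD^K$, $\max_j\|G_j-F_j\|\le\delta$, and arm $i$ has gap at least $\epsilon$ in $\cG$.
\end{definition}

Our main result is that a dominated class admits such a bound with $\varphi(T)=\log T$ exactly when $F\mapsto\mu(F)$ is continuous on the class (Theorem~\ref{thm:main}). We assume no higher moment, no modulus of continuity, no smoothness of the densities, and no compactness or convexity of the class. In the same generality we obtain an explicit leading constant and a corresponding lower bound (Theorem~\ref{thm:const}). For convex classes we obtain the constant in \eqref{eq:BK} (Theorem~\ref{thm:exact}), and we characterize logarithmic regret without any uniformity requirement (Corollary~\ref{cor:convex}).

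\subsection{Related Work}

Policies attaining \eqref{eq:BK} are known for one-parameter exponential families~\cite{KLUCB}, for bounded rewards~\cite{HT} and for a known moment bound~\cite{AJK}. Panda and Agrawal~\cite{PA} extend the last of these policies to more general classes under further assumptions. Do and Nguyen~\cite{DN} characterize, by a tail visibility condition on the best arm, when the moment rates of~\cite{BCL} can be met with unknown moments. Their characterization concerns that prescribed form of bound.

The closest work is that of Ramdas~\cite{Ram}. For a general class with positive information numbers, he proves that \eqref{eq:BK} is attainable if and only if a suitable countable family of finite-sample tests exists, and he gives a criterion of the same kind for other prescribed testing rates. He verifies the criterion for countable classes and when $I_1$ is weakly lower semicontinuous. By a Baire category argument, he also finds a bounded class on which the constant in \eqref{eq:BK} is unattainable. Our criterion is a property of the mean alone, and our constant is given by a formula. Both apply to classes on which \eqref{eq:BK} is unattainable. We adapt his category argument in Theorem~\ref{thm:ex}(a) to show that even the order $\log T$ can fail when all information numbers are positive.

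Several ingredients come from statistics. The obstruction created by a discontinuous mean goes back to Bahadur and Savage~\cite{BS}, and measuring the difficulty of a functional by Hellinger distance goes back to Donoho and Liu~\cite{DL}. Comparing a density estimate with a model in Hellinger distance is due to Beran~\cite{Ber}. Exponential error bounds for slowly refined partitions appear in Devroye~\cite{Dev} and Barron~\cite{Bar}. Dong and Ma~\cite{DM} use divergences of order close to one for interactive decision problems, under regularity conditions on the class. The duality that we use for convex classes is a bounded form of the duality between e-variables and reverse information projections~\cite{GHK,LRR}. The following table compares the results.

\begin{center}\small
\begin{tabular}{|l|p{5.3cm}|p{6.1cm}|}
\hline
Paper & Assumption on $\cD$ & Conclusion\\\hline
\cite{BCL,AJK} & known moment bound & order $\log T$; the constant in \eqref{eq:BK}\\\hline
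\cite{Lat,LZZ} & known moment ratio \eqref{eq:ratio} & order $\log T$\\\hline
\cite{DN} & known tail visibility & moment rates, with a converse\\\hline
\cite{Ram} & suitable tests exist & the constant in \eqref{eq:BK}, with a converse\\\hline
Theorems \ref{thm:main}, \ref{thm:const} & dominated, continuous mean & order $\log T$, with a converse; constant $1/I_\alpha$ for any $\alpha<1$\\\hline
Theorem \ref{thm:exact} & dominated and convex & the constant in \eqref{eq:BK} if $\theta_1<\sup_{\cD}\mu$\\\hline
\end{tabular}
\end{center}

\section{Reward Classes with a Continuous Mean}

\subsection{The Histogram UCB Policy}

Robust UCB policies start from a concentration inequality for an estimator of the mean. Continuity supplies no such inequality, so we estimate the whole distribution. A histogram converges in total variation for every member of $\cL$, but the rate can be arbitrarily slow. We therefore need a divergence that is close to relative entropy and yet uniformly continuous in total variation.

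\begin{definition}
For $\frac12\le\alpha<1$, put $\beta=\alpha/(1-\alpha)$ and
\[
 D_\alpha(F,H):=\beta\Big(1-\int f^\alpha h^{1-\alpha}\Big),\qquad
 I_\alpha(F,x):=\inf\{D_\alpha(F,H):H\in\cD,\ \mu(H)>x\}.
\]
Let $I_*(F,x):=\sup_{\alpha<1}I_\alpha(F,x)$. Left limits in $x$ are written $I_\alpha(F,x-)$, $I_*(F,x-)$ and $I_1(F,x-)$.
\end{definition}

In particular, $D_{1/2}$ is the squared Hellinger distance.

\begin{lemma}\label{lem:div}
The divergence $D_\alpha(F,H)$ is nondecreasing in $\alpha$ and tends to $\KL(F,H)$ as $\alpha\uparrow1$. Moreover,
\begin{gather}
 \tfrac18\|F-H\|^2\le D_\alpha(F,H)\le\min\{\beta,\ \alpha\,\KL(F,H)\},\label{eq:sandwich}\\
 |D_\alpha(F,H)-D_\alpha(F',H')|\le\beta\big(\|F-F'\|^\alpha+\|H-H'\|^{1-\alpha}\big).\label{eq:holder}
\end{gather}
\end{lemma}

Let $\Pi_1,\Pi_2,\dots$ be successively finer Borel partitions of $\mathbb R$, where $\Pi_s$ has at most $\sqrt s$ cells. In this section they must generate the Borel sets. For example, $\Pi_s$ may cut the line at the first $\lfloor\sqrt s\rfloor-1$ numbers in an enumeration of the rationals. Cells of $\lambda$-measure zero almost surely receive no reward and are ignored.

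\begin{definition}
For $G\in\cL$, let $G^{[s]}:=\sum_{A\in\Pi_s}G(A)\,\lambda(\cdot\mid A)$. The histogram of arm $i$ and the confidence radius are
\[
 \widehat F_{i,s}:=\sum_{A\in\Pi_s}\frac{\#\{j\le s:X_{i,j}\in A\}}{s}\,\lambda(\cdot\mid A),\qquad
 u(s,t):=\frac{\log\big(t\log^2(et)\big)+(\sqrt s+2)\log(s+1)}{s}.
\]
\end{definition}

\begin{lemma}\label{lem:hist}
For $F,G\in\cL$, we have $\|F^{[s]}-F\|\to0$ and $\|F^{[s]}-G^{[s]}\|\le\|F-G\|$. If arm $i$ has distribution $G_i\in\cL$, then the event
\[
 \mathcal E_i(s,t):=\big\{\KL(\widehat F_{i,s},G_i^{[s]})\le u(s,t)\big\}
\]
fails with probability at most $(s+1)^{-2}/(t\log^2(et))$.
\end{lemma}

\begin{definition}\label{def:ucb}
The upper confidence bound of arm $i$ after $s\ge1$ samples, at time $t$, is
\[
 U_i(s,t):=\sup_{H\in\mathcal C_i(s,t)}\mu(H),\qquad
 \mathcal C_i(s,t):=\Big\{H\in\cD:\ D_\alpha(\widehat F_{i,s},H)\le\inf_{H'\in\cD}D_\alpha(\widehat F_{i,s},H')+u(s,t)\Big\}.
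\]
We set $U_i(0,t):=+\infty$.
\end{definition}

The set $\mathcal C_i(s,t)$ is never empty. The index depends on the data only through finitely many cell counts, so it is measurable for every class $\cD$.

\begin{algorithm}[H]
\caption{The Histogram UCB Policy $\pi_\alpha$}
Input: the class $\cD$, the order $\alpha\in[\frac12,1)$, the number of arms $K$\;
Initialize: $s_i\leftarrow0$ for every arm $i$\;
\For{$t=1,2,\dots$}{
 Pull the first arm $j$ that maximizes $U_j(s_j,t)$\;
 Store the reward and set $s_j\leftarrow s_j+1$\;
}
\end{algorithm}

\medskip
We now state the main theorem.

\begin{theorem}\label{thm:main}
For a dominated class $\cD$ and any $K\ge2$, the following are equivalent.
\begin{enumerate}
\item[(a)] The mean is continuous on $\cD$.
\item[(b)] For every $\alpha\in[\frac12,1)$, the policy $\pi_\alpha$ has a locally uniform bound of order $\log T$.
\item[(c)] Some policy has a locally uniform bound of some order $\varphi(T)=o(T)$.
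\end{enumerate}
\end{theorem}

To describe the leading constant, let $\cF^{i\to G}$ be the instance obtained by replacing $F_i$ with $G$. Define the \emph{stable constant}
\[
 c_i^\pi(\cF):=\lim_{\delta\downarrow0}\ \limsup_{T\to\infty}\ \sup_{G\in\cL:\,\|G-F_i\|\le\delta}\frac{\E_{\cF^{i\to G}}[s_i(T)]}{\log T}.
\]
It bounds the usual constant $\limsup_T\E_{\cF}[s_i(T)]/\log T$ from above. It gives no credit for savings that vanish when the suboptimal arm is perturbed by an arbitrarily small amount, possibly out of the class.

\begin{theorem}\label{thm:const}
Let $\cD$ be dominated, let $\cF\in\cD^K$, and let $\Delta_i>0$.
\begin{enumerate}
\item[(a)] If the mean is continuous on $\cD$, then $c_i^{\pi_\alpha}(\cF)\le1/I_\alpha(F_i,\theta_1-)<\infty$. In particular,
\[
 \limsup_{T\to\infty}\frac{\mathcal R_{\pi_\alpha}^{\cF}(T)}{\log T}\le\sum_{j:\Delta_j>0}\frac{\Delta_j}{I_\alpha(F_j,\theta_1-)}.
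\]
\item[(b)] Every consistent policy $\pi$ has $c_i^\pi(\cF)\ge1/I_*(F_i,\theta_1)$.
\end{enumerate}
\end{theorem}

As $\alpha\uparrow1$, the upper bound decreases to $1/I_*(F_i,\theta_1-)$. The two bounds therefore meet unless $\theta_1$ is one of the countably many jumps of the monotone function $I_*(F_i,\cdot)$.

If likelihood ratios within $\cD$ are bounded by $B$, then the loss from using $\alpha<1$ is uniformly small. Indeed, $D_\alpha(F,H)=\int h\,\phi(f/h)$ with $\phi(1)=\phi'(1)=0$ and $\phi''(z)=\alpha^2z^{\alpha-2}$, while relative entropy has the same form with second derivative $1/z$. Hence $D_\alpha\ge\alpha^2B^{\alpha-1}\KL$ on such a class.

The upper bounds in both theorems follow from one finite-time estimate.

\begin{lemma}\label{lem:core}
Let $\cD$ be dominated with a continuous mean. Let $\cF\in\cD^K$, $\Delta_i>0$ and $0<r<I_\alpha(F_i,\theta_1-)$. There are $\delta>0$ and $C<\infty$ such that $\pi_\alpha$ satisfies
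\[
 \E_{\cG}[s_i(T)]\le\frac{\log T}{r}+C
\]
for all $T\ge1$ and all $\cG\in\cL^K$ with $\|G_1-F_1\|\le\delta$ and $\|G_i-F_i\|\le\delta$.
\end{lemma}

The difficulty is that $\mathcal C_1(s,t)$ need not contain the true distribution, because the unknown bias of the histogram may exceed the radius. The proof separates two regimes. When the radius is large compared with the bias, the factor $\alpha$ in \eqref{eq:sandwich} absorbs the bias and the set contains $F_1$. When the radius is small, every member of the set is close to $F_1$, and continuity makes the index accurate. The policy does not need to know which regime it is in.

\subsection{Further Analysis and Comparison of the Histogram UCB}

We first return to the assumption of~\cite{LZZ}. One may ask whether a looser relationship between the two moments would serve as well. The next result shows that it would not.

\begin{corollary}\label{cor:relation}
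Let $p>q>1$, let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing, and let $\cD$ consist of all distributions with a finite $p$-th moment and $v_p\le\psi(v_q)$. If $\limsup_{v\to\infty}\psi(v)/v^{p/q}<\infty$, then some policy has a locally uniform bound of order $\log T$ on $\cD$. Otherwise every consistent policy has $\mathcal R_\pi^{\cF}(T)/\log T\to\infty$ on every instance with a suboptimal arm.
\end{corollary}

This class is not dominated. The proof handles this by letting the player add noise to the rewards, which works for every class on which the mean is weakly continuous.

For a concrete class, Theorem~\ref{thm:const} reduces the regret analysis to an inequality between two distributions. Here is an example.

\begin{corollary}\label{cor:rate}
Let $\cD$ be a dominated class with finite $p$-th moments that satisfies \eqref{eq:ratio} with $C_{p,q}\ge1$. Put $\bar p=\min\{p,2\}$, $\kappa=C_{p,q}^{\,q(p-1)/(p(p-q))}$ and $\sigma_i=v_{\bar p}(F_i)^{1/\bar p}$. Then, for every suboptimal arm,
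\[
 c_i^{\pi_{1/2}}(\cF)\le4\Big(4\kappa\big(1+\sigma_i/\Delta_i\big)\Big)^{\bar p/(\bar p-1)}.
\]
\end{corollary}

For $p\le2$, this exponent is smaller than the exponent $pq/((q-1)(p-q))$ of~\cite{LZZ}. It is the exponent found in~\cite{BCL,DN}, recovered here without an estimator designed for heavy tails.

The following examples show the scope of Theorems~\ref{thm:main} and~\ref{thm:const}.

\begin{theorem}\label{thm:ex}
Let $K=2$.
\begin{enumerate}
\item[(a)] There is a dominated class on which the lower bound \eqref{eq:BK} is zero for every instance, but no policy has regret $O(\log T)$ on every instance.
\item[(b)] There are a dominated class on $[0,6]$ and instances $\cF^{(1)},\cF^{(2)},\dots$, each with $\Delta_2>0$ and $I_*(F_2,\theta_1-)=\infty$, such that no consistent policy has regret $o(\log T)$ on all of them.
\item[(c)] There is a class with a continuous mean, not dominated, on which no policy has regret $O(\log T)$ on every instance.
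\item[(d)] There are a dominated class with a continuous mean and a member $F$ with the following property. For any $n$ and $\delta\in(0,1)$, every upper confidence bound for the mean that uses $n$ samples and has level $1-\delta$ throughout the class equals $+\infty$ with probability at least $1-\delta$ under $F$.
\end{enumerate}
\end{theorem}

By (a), continuity cannot be replaced by positivity of $I_1$. By (b), the family $(\pi_\alpha)$ cannot in general be replaced by one policy that attains the limiting constant. By (c), domination cannot be dropped. By (d), Theorem~\ref{thm:main} reaches classes that are inaccessible to an analysis based on finite-sample confidence bounds.

\section{Convex, Noisy and Discrete Reward Classes}

We now give three broad families of classes on which a single policy reaches the limiting constant.

\subsection{The Quantized KL-UCB Policy}

For a finite Borel partition $\Pi$, write $\KL_\Pi(F,H)=\sum_{A\in\Pi}F(A)\log(F(A)/H(A))$. The quantized KL-UCB policy $\pi_1$ is Algorithm~1 with the index
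\begin{equation}\label{eq:klucb}
 U_i(s,t):=\sup\big\{\mu(H):H\in\cD,\ \KL_{\Pi_s}(\widehat F_{i,s},H)\le u(s,t)\big\},
\end{equation}
where $\sup\emptyset=-\infty$. This is the index of \cite{BK,KLUCB} applied to quantized rewards. The partitions are still successively finer, with at most $\sqrt s$ cells in $\Pi_s$, but they are now chosen to suit the class.

\begin{theorem}\label{thm:exact}
For every dominated class $\cD$ there are partitions, depending only on $\cD$, for which the following holds on every instance and for every suboptimal arm.
\begin{enumerate}
\item[(a)] If $\cD$ is convex, then $c_i^{\pi_1}(\cF)\le1/I_1(F_i,\theta_1-)$. This equals the bound \eqref{eq:BK} whenever $\theta_1<\sup_{H\in\cD}\mu(H)$.
\item[(b)] If the members of $\cD$ have positive Lebesgue densities whose logarithms share a Lipschitz constant, then $c_i^{\pi_1}(\cF)\le1/I_1(F_i,\theta_1-)$. This equals the bound \eqref{eq:BK} if $\cD$ is closed under translations.
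\item[(c)] If the members of $\cD$ are supported on a common countable set, then $c_i^{\pi_1}(\cF)\le1/I_*(F_i,\theta_1-)$.
\end{enumerate}
\end{theorem}

Part (a) requires no closedness, no tail condition and no semicontinuity of $I_1$. The Lipschitz condition in (b) holds for any class whatsoever once its rewards contain independent Laplace noise of a fixed scale, however small. Parts (b) and (c) are close in spirit to the semicontinuity condition of~\cite{Ram}.

\begin{corollary}\label{cor:convex}
On a dominated convex class, some policy has regret $O(\log T)$ on every instance if and only if the mean is upper semicontinuous.
\end{corollary}

\section{Conclusion}

For dominated reward classes, the knowledge needed for a locally uniform logarithmic regret bound is exactly the continuity of the mean. Support bounds, moment bounds and moment ratios are different ways of securing it. The histogram UCB policy converts any such knowledge into an explicit regret constant, and a quantized KL-UCB policy attains the Burnetas--Katehakis constant on convex classes.

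These results concern information and not computation. Each index requires an optimization over $\cD$, and the additive constant in Lemma~\ref{lem:core} can be large. For non-convex classes, logarithmic regret without local uniformity can also hold for other reasons, as the countable classes of~\cite{Ram} show. We do not characterize that weaker property.

\appendix

\section{Proofs of Lemmas~\ref{lem:div} and~\ref{lem:hist}}

\emph{Lemma~\ref{lem:div}.} We can write
\[
 D_\alpha(F,H)=\alpha\int_{f>0}f\,\frac{1-(h/f)^{1-\alpha}}{1-\alpha}.
\]
The integral is nonnegative by H\"older's inequality. For $z\ge0$, the quantity $(1-z^a)/a$ increases from $1-z$ to $-\log z$ as $a$ decreases from $1$ to $0$. Monotone convergence gives the monotonicity, the limit and the bound by $\alpha\KL$. The bound by $\beta$ is immediate. By the Cauchy--Schwarz inequality,
\[
 \|F-H\|^2\le\int(\sqrt f-\sqrt h)^2\int(\sqrt f+\sqrt h)^2\le8D_{1/2}(F,H)\le8D_\alpha(F,H).
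\]
Finally, \eqref{eq:holder} follows from $|y^a-z^a|\le|y-z|^a$ for $0<a<1$ and H\"older's inequality, changing one argument at a time. \qed

\medskip\noindent
\emph{Lemma~\ref{lem:hist}.} The density of $F^{[s]}$ is the conditional expectation of $f$ given $\Pi_s$ under $\lambda$. Conditional expectation is an $L^1$ contraction, and the martingale convergence theorem gives $\|F^{[s]}-F\|\to0$. The quantity $\KL(\widehat F_{i,s},G_i^{[s]})$ is the relative entropy between the empirical and true cell probabilities. On an alphabet of size $m$, this exceeds $u$ with probability at most $(s+1)^me^{-su}$ \cite[Theorem~11.2.1]{CT}. Substitute $m\le\sqrt s$ and $u=u(s,t)$. \qed

\section{Two Auxiliary Lemmas}

The first lemma is the usual counting argument for UCB policies. It applies to both of our indices.

\begin{lemma}\label{lem:count}
Let $0<r<r'$. Suppose that, on an instance $\cG\in\cL^K$, there are $x\in\mathbb R$ and $t_0,n_0\ge1$ such that
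\begin{enumerate}
\item[(A)] for $t\ge t_0$ and $s\ge1$, the event $\mathcal E_1(s,t)$ implies $U_1(s,t)>x$;
\item[(B)] for $s\ge n_0$ and $u(s,t)\le r'$, the event $\mathcal E_i(s,1)$ implies $U_i(s,t)\le x$.
\end{enumerate}
Then $\E_{\cG}[s_i(T)]\le(\log T)/r+C$ for all $T$, where $C$ depends only on $r,r',t_0,n_0$.
\end{lemma}

\begin{proof}
Let $n_T$ be the least integer $n\ge n_0$ such that $u(s,T)\le r'$ for all $s\ge n$. Fix $r''\in(r,r')$. We have $(\sqrt s+2)\log(s+1)/s\le r'-r''$ for all large $s$. Hence
\[
 n_T\le\log(T\log^2(eT))/r''+O(1)\le(\log T)/r+O(1).
\]
Suppose that arm $i$ is pulled at a time $t\in[t_0,T]$ with $s\ge n_T$ earlier samples, and that $\mathcal E_i(s,1)$ holds. Since $u(s,t)\le u(s,T)\le r'$, its index is at most $x$. The index of arm $1$ is then also at most $x$, so $\mathcal E_1(s',t)$ fails for some $s'\ge1$. Each value of $s$ occurs at most once among the pulls of arm $i$. Therefore, by Lemma~\ref{lem:hist},
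\[
 \E_{\cG}[s_i(T)]\le t_0+n_T+\sum_{s\ge1}\PP(\mathcal E_i(s,1)^c)+\sum_{t\ge1}\sum_{s'\ge1}\PP(\mathcal E_1(s',t)^c)\le t_0+n_T+3.\qedhere
\]
\end{proof}

The second lemma is the argument behind \eqref{eq:BK}. We need it for distributions outside the class.

\begin{lemma}\label{lem:change}
Let $\pi$ be consistent, and let arm $i$ be the unique best arm of $\cH\in\cD^K$. For any distribution $G$, the instance $\cG=\cH^{i\to G}$ satisfies $\liminf_T\E_{\cG}[s_i(T)]/\log T\ge1/\KL(G,H_i)$.
\end{lemma}

\begin{proof}
We may assume that the divergence is finite. The chain rule and the Bretagnolle--Huber inequality \cite[Lemma~15.1 and Theorem~14.2]{LS} give
\[
 \PP_{\cG}(s_i(T)>T/2)+\PP_{\cH}(s_i(T)\le T/2)\ge\tfrac12\exp\big(-\E_{\cG}[s_i(T)]\,\KL(G,H_i)\big).
\]
Suppose that $\E_{\cG}[s_i(T)]\le c\log T$ along a sequence $T\to\infty$. By Markov's inequality and consistency, the left side is at most $T^{-1+o(1)}$ along this sequence. Thus $c\,\KL(G,H_i)\ge1$.
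\end{proof}

We also use that $\E_{\cG}[s_i(T)]$ is continuous in $\cG$ for fixed $T$. This follows by coupling the first $T$ rewards of each arm.

\section{Proof of Lemma~\ref{lem:core}}

Choose $x\in(\theta_i,\theta_1)$ with $I:=I_\alpha(F_i,x)>r$. This number is finite because $\mu(F_1)>x$. Fix $r'\in(r,I)$. By continuity, there is $\eta>0$ such that
\begin{equation}\label{eq:near}
 H\in\cD,\quad\|H-F_1\|\le\eta\quad\Longrightarrow\quad\mu(H)>x.
\end{equation}
Put $b=(1-\alpha)\eta^2/64$ and $d=(I-r')/3$. Choose $\delta>0$ so that
\[
 \beta(2\delta)^{1-\alpha}\le b,\qquad\beta(3\delta)^\alpha\le d.
\]
Then choose $n_0$ so that $\|F_1^{[s]}-F_1\|$, $\|F_i^{[s]}-F_i\|$ and $\sqrt{2u(s,1)}$ are at most $\delta$ for all $s\ge n_0$. Let $t_0=e^{\beta n_0}$. None of these choices depends on $\cG$. By Lemma~\ref{lem:hist},
\begin{equation}\label{eq:bias}
 \|G_j^{[s]}-F_j\|\le2\delta\qquad(j\in\{1,i\},\ s\ge n_0).
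\end{equation}
We verify the two conditions of Lemma~\ref{lem:count}, writing $u=u(s,t)$.

\emph{Condition (A).} Let $t\ge t_0$. If $s<n_0$, then $u\ge\beta$. Hence $\mathcal C_1(s,t)=\cD$ and $U_1(s,t)\ge\theta_1>x$.

Now let $s\ge n_0$ and suppose that $\mathcal E_1(s,t)$ holds. By \eqref{eq:holder}, \eqref{eq:bias} and \eqref{eq:sandwich},
\[
 D_\alpha(\widehat F_{1,s},F_1)\le D_\alpha(\widehat F_{1,s},G_1^{[s]})+b\le\alpha u+(1-\alpha)\frac{\eta^2}{64}\le\max\Big\{u,\frac{\eta^2}{64}\Big\}.
\]
If $u\ge\eta^2/64$, then $F_1\in\mathcal C_1(s,t)$, and again $U_1(s,t)\ge\theta_1$. If $u<\eta^2/64$, take any $H$ in the nonempty set $\mathcal C_1(s,t)$. It satisfies
\[
 D_\alpha(\widehat F_{1,s},H)\le D_\alpha(\widehat F_{1,s},F_1)+u\le\eta^2/32.
\]
By \eqref{eq:sandwich}, both $H$ and $F_1$ are within $\eta/2$ of $\widehat F_{1,s}$. Thus \eqref{eq:near} gives $U_1(s,t)\ge\mu(H)>x$.

\emph{Condition (B).} Let $s\ge n_0$ and $u\le r'$, and suppose that $\mathcal E_i(s,1)$ holds. Pinsker's inequality and \eqref{eq:bias} give $\|\widehat F_{i,s}-F_i\|\le3\delta$. By \eqref{eq:holder},
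\[
 |D_\alpha(\widehat F_{i,s},H)-D_\alpha(F_i,H)|\le d\qquad\text{for every }H\in\cD.
\]
Taking $H=F_i$ shows that the infimum in Definition~\ref{def:ucb} is at most $d$. Every $H\in\cD$ with $\mu(H)>x$ has $D_\alpha(\widehat F_{i,s},H)\ge I-d>d+r'$, so it lies outside $\mathcal C_i(s,t)$. Hence $U_i(s,t)\le x$. \qed

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:const}}

\emph{Theorem~\ref{thm:const}(a).} Let $x\in(\theta_i,\theta_1)$. By continuity, the set $\{H\in\cD:\mu(H)>x\}$ is at positive distance from $F_i$. Thus $I_\alpha(F_i,\theta_1-)\ge I_\alpha(F_i,x)>0$ by \eqref{eq:sandwich}. Apply Lemma~\ref{lem:core} and let $r\uparrow I_\alpha(F_i,\theta_1-)$.

\medskip\noindent
\emph{Theorem~\ref{thm:const}(b).} We may assume that $I_*(F_i,\theta_1)$ is finite. Fix $r>I_*(F_i,\theta_1)$. For each $\alpha$, choose $H\in\cD$ with $\mu(H)>\theta_1$ and $D_\alpha(F_i,H)<r$. Then $\rho:=\int f_i^\alpha h^{1-\alpha}>1-r/\beta$, which is positive for $\alpha$ near one. Let $G$ have density $f_i^\alpha h^{1-\alpha}/\rho$. Direct substitution gives
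\[
 \alpha\,\KL(G,F_i)+(1-\alpha)\,\KL(G,H)=-\log\rho\le(1-\alpha)(r+o(1))\qquad(\alpha\uparrow1).
\]
Both divergences are nonnegative. Hence $\KL(G,H)\le r+o(1)$, and $\|G-F_i\|\to0$ by Pinsker's inequality. Lemma~\ref{lem:change}, applied to $\cH=\cF^{i\to H}$, yields $c_i^\pi(\cF)\ge1/r$. Let $r\downarrow I_*(F_i,\theta_1)$. \qed

\medskip\noindent
\emph{Theorem~\ref{thm:main}.} Assume (a), and fix $\cF$ and $\epsilon$. In a small neighborhood of $\cF$ in $\cD^K$, each mean changes by less than $\epsilon/4$. An arm with gap at least $\epsilon$ at a point of this neighborhood is therefore suboptimal in $\cF$. Applying Lemma~\ref{lem:core} to each suboptimal arm of $\cF$ proves (b). Clearly (b) implies (c).

Suppose that (a) fails. There are $H_k\to F$ in $\cD$ and $\epsilon>0$ with $|\mu(H_k)-\mu(F)|\ge\epsilon$ for all $k$. Let $\cF=(F,\dots,F)$, and fix a policy and a horizon $T$. Some arm $i$ has $\E_{\cF}[s_i(T)]\ge T/K$. Form $\cG_k$ by placing $H_k$ on arm $i$ if $\mu(H_k)<\mu(F)$, and on another arm otherwise. Arm $i$ has gap at least $\epsilon$ in $\cG_k$. Since $\cG_k\to\cF$, we have $\E_{\cG_k}[s_i(T)]\ge T/K-1$ for large $k$. Definition~\ref{def:lu} then forces $C\varphi(T)\ge T/K-1$ for every $T\ge2$, so (c) fails. \qed

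\section{Proofs of Corollaries~\ref{cor:relation} and~\ref{cor:rate}}

\emph{Corollary~\ref{cor:relation}, sufficiency.} The hypothesis and monotonicity give $\psi(v)\le C(1+v^{p/q})$ for all $v$. We first show that the mean is weakly continuous on $\cD$. Let $X_k$ converge in distribution, with laws in $\cD$, and put $a_k=v_q(X_k)^{1/q}$.

Suppose that $a_k\to\infty$ along a subsequence. Then $Z_k=(X_k-\E X_k)/a_k$ is bounded in $L^p$ along it. If $Z_k'$ is an independent copy, tightness of $(X_k)$ gives $Z_k-Z_k'\to0$ in probability, and hence in $L^q$. This contradicts Jensen's inequality $\E|Z_k-Z_k'|^q\ge\E|Z_k|^q=1$.

Thus $v_q(X_k)$ and $v_p(X_k)$ are bounded. Tightness then bounds $\E X_k$, so $(X_k)$ is bounded in $L^p$ and the means converge to the mean of the limit.

Now let the player add independent standard Laplace noise to each observation. The resulting class is dominated and has the same means. The characteristic function of the noise has no zeros, so convergence of the noisy laws in total variation implies weak convergence of the original laws. The mean is therefore continuous on the noisy class, and Theorem~\ref{thm:main} applies. Adding noise does not increase total variation distance, so the bound is also locally uniform on $\cD$.

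\medskip\noindent
\emph{Necessity.} Choose $a_k\to\infty$ such that $A_k:=\psi(a_k^q)^{1/p}/a_k\to\infty$. Let $\epsilon_k\to0$ so slowly that
\[
 \epsilon_k^{1/p-1/q}=o(A_k),\qquad\epsilon_k^{1-1/q}a_k\to\infty.
\]
Let $X\sim F_i$ for a suboptimal arm $i$, and let $B_k$ be an independent Bernoulli$(\epsilon_k)$ variable. Let $H_k$ be the law of $X+2a_k\epsilon_k^{-1/q}B_k$. Minkowski's inequality gives
\[
 v_q(H_k)^{1/q}=(2+o(1))a_k,\qquad v_p(H_k)^{1/p}=(2+o(1))a_k\epsilon_k^{1/p-1/q}.
\]
For large $k$, it follows that $v_p(H_k)\le\psi(a_k^q)\le\psi(v_q(H_k))$, so $H_k\in\cD$. Moreover $\mu(H_k)\to\infty$, and $H_k\ge(1-\epsilon_k)F_i$ implies $\KL(F_i,H_k)\to0$. Thus $I_1(F_i,\theta_1)=0$, and \eqref{eq:BK} applies. \qed

\medskip\noindent
\emph{Corollary~\ref{cor:rate}.} The mean is continuous by the preceding proof. Let $H\in\cD$ have $d:=\mu(H)-\theta_i>0$, and put $Y(z)=\mu(H)-z$. Let $A$ and $B$ be the $L^{\bar p}$ norms of $Y$ under $F_i$ and $H$. With $\vartheta=(p-q)/(q(p-1))$, H\"older's inequality under $H$ gives $\|Y\|_q\le\|Y\|_1^\vartheta\|Y\|_p^{1-\vartheta}$. Together with \eqref{eq:ratio}, this yields $B\le\kappa\,\E_H|Y|$.

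Put $p'=\bar p/(\bar p-1)\ge2$ and $\eta=(4D_{1/2}(F_i,H))^{1/p'}$. H\"older's inequality for the measure $F_i+H$ gives
\[
 \int|Y|\,|f_i-h|\le(A+B)\Big(\int\frac{(f_i-h)^2}{f_i+h}\Big)^{1/p'}\le(A+B)\eta.
\]
Consequently $d\le(A+B)\eta$ and $B/\kappa\le A+(A+B)\eta$. If $\eta\le1/(2\kappa)$, the second inequality gives $A+B\le4\kappa A$, so $d\le4\kappa\eta A$. If $\eta>1/(2\kappa)$, the same bound follows from $d\le A$. Since $A\le d+\sigma_i$, we obtain
\[
 1/D_{1/2}(F_i,H)\le4\big(4\kappa(1+\sigma_i/d)\big)^{p'}.
\]
Use $d>x-\theta_i$ for $\mu(H)>x$, let $x\uparrow\theta_1$, and apply Theorem~\ref{thm:const}(a). \qed

\section{Proof of Theorem~\ref{thm:ex}}

We write $\delta_z$ for the point mass at $z$. A \emph{random $m$-halving} of an interval is formed by dividing it into $m$ equal cells and keeping the left or right half of each, independently and with equal probabilities. Any $n$ points in distinct cells all belong to it with probability $2^{-n}$.

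\medskip\noindent
\emph{(a)} Fix distinct points $z_{j,b}\in[0,1]$ for $j\ge1$ and $b\in\{0,1\}$. For $a\in\{0,1\}^{\mathbb N}$, let $F_a=\sum_j2^{-j}\delta_{z_{j,a_j}}$. The map $a\mapsto F_a$ is continuous. Let $a^{(1)},a^{(2)},\dots$ be distinct and dense, and put
\[
 H_k=(1-2^{-k})F_{a^{(k)}}+2^{-k}\delta_{3\cdot2^k}.
\]
The class consists of $\delta_2$, all $H_k$, and all $F_a$ with $a\notin\{a^{(k)}:k\ge1\}$. It has countable support. No member is absolutely continuous with respect to another, so \eqref{eq:BK} is always zero.

For a consistent policy, the sets
\[
 B_m=\{a:\E_{(\delta_2,F_a)}[s_2(T)]\le m\log T\text{ for all }T\ge2\}
\]
are closed. We have $\mu(H_k)\ge3$ and $\KL(F_{a^{(k)}},H_k)\to0$. By Lemma~\ref{lem:change}, each $B_m$ contains only finitely many $a^{(k)}$, and so it has empty interior. By Baire's theorem, some $a$ lies in no $B_m$ and differs from every $a^{(k)}$. The regret on $(\delta_2,F_a)$ is not $O(\log T)$.

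\medskip\noindent
\emph{(b)} Let $W_j=(2^{-j},2^{1-j})$ for $j\ge1$, and let $\ell$ be Lebesgue measure. The class consists of $\delta_1$ and the distributions
\[
 G_j=(1-2^{-j})\delta_0+\ell|_{W_j},\qquad H_A=\tfrac13\delta_0+\tfrac23\ell|_A+\tfrac13\delta_6,
\]
where $A=\bigcup_jA_j$ and each $A_j$ is a Borel subset of $W_j$ of half its length. Note that $\mu(G_j)<1/2$ and $\mu(H_A)>2$. Let $\cF^{(j)}=(\delta_1,G_j)$.

The distribution $G_j$ puts mass $2^{-j-1}$ on an $H_A$-null set. H\"older's inequality therefore gives $D_\alpha(G_j,H_A)\ge\beta(1-(1-2^{-j-1})^\alpha)$ for all $A$. Also $D_\alpha(G_j,\delta_1)=\beta$. Thus $I_*(G_j,1-)=\infty$.

Suppose that a policy has regret $o(\log T)$ on every $\cF^{(j)}$. Choose $T_j\ge j$ such that, with $n_j=\lfloor\frac14\log T_j\rfloor$, the event $E_j=\{s_2(T_j)\le n_j\}$ has probability at least $1/2$ under $\cF^{(j)}$. This event is determined by the first $n_j$ rewards of arm $2$ and the randomization of the policy. Let $w(0)=1/3$, and let $w=\frac23\mathbf 1_{A_j}$ on $W_j$. Since $H_A\ge wG_j$ as measures,
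\[
 \PP_{(\delta_1,H_A)}(E_j)\ge\E_{\cF^{(j)}}\Big[\mathbf 1_{E_j}\prod_{s\le n_j}w(X_{2,s})\Big].
\]
The right side depends on $A$ only through $A_j$. Take $A_j$ to be a random $m$-halving of $W_j$. For large $m$, the nonzero rewards among the first $n_j$ lie in distinct cells with probability at least $3/4$. On that event, the product has average $3^{-n_j}$. Hence some fixed choice of $A_j$ makes the right side at least $3^{-n_j}/4\ge T_j^{-1/2}/4$.

Make this choice for every $j$. On the single instance $(\delta_1,H_A)$, the regret at time $T_j$ is then at least $(T_j-n_j)T_j^{-1/2}/4$ for all $j$. The policy is not consistent.

\medskip\noindent
\emph{(c)} Let $A\subset[0,1]$ be a non-Borel set. The class consists of $\delta_2$, all $\delta_a$ with $a\in A$, and all distributions $(1-2^{-k})\delta_b+2^{-k}\delta_{3\cdot2^k}$ with $b\in[0,1]\setminus A$ and $k\ge1$. Every member is isolated, so the mean is continuous. For any policy, the set
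\[
 \{a\in[0,1]:\E_{(\delta_2,\delta_a)}[s_2(T)]=O(\log T)\}
\]
is Borel. If the policy had logarithmic regret on every instance, this set would contain $A$. By Lemma~\ref{lem:change}, it would contain no other point. This is a contradiction.

\medskip\noindent
\emph{(d)} Let $F$ be uniform on $[0,1]$. Add the distributions
\[
 H_{k,A}=2(1-2^{-k})\,\ell|_A+2^{-k}\delta_{4^k},\qquad k\ge1,\quad A\subset[0,1]\text{ Borel},\quad\ell(A)=\tfrac12.
\]
The member $F$ is isolated, the label $k$ is locally constant, and the support is bounded for fixed $k$. Hence the mean is continuous.

Let $A$ be a random $m$-halving of $[0,1]$. The average of $H_{k,A}^{\otimes n}$ has density $(1-2^{-k})^n$ on the tuples in $[0,1]^n$ whose coordinates lie in distinct cells. It therefore tends to $F^{\otimes n}$ in total variation as $k,m\to\infty$. Since $\mu(H_{k,A})\ge2^k$, a confidence bound $U$ of level $1-\delta$ satisfies $\PP_F(U\ge M)\ge1-\delta$ for every $M$. Let $M\to\infty$. \qed

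\section{Proofs of Theorem~\ref{thm:exact} and Corollary~\ref{cor:convex}}

Let $\cD_y=\{H\in\cD:\mu(H)>y\}$, and define
\[
 J_\Pi(F,y):=\inf_{H\in\cD_y}\KL_\Pi(F,H),\qquad J(F,y):=\sup_\Pi J_\Pi(F,y),
\]
where $\Pi$ ranges over finite Borel partitions. We first prove that, for every dominated class and suitable partitions,
\begin{equation}\label{eq:J}
 c_i^{\pi_1}(\cF)\le1/J(F_i,\theta_1-).
\end{equation}

\emph{Choice of the partitions.} On a finite simplex, relative entropy is jointly lower semicontinuous. It is also continuous in its second argument, with values in $[0,\infty]$. Thus $J_\Pi(F,y)$ is unchanged if the cell probabilities of $H$ are allowed to range over their compact closure. It follows that $J_\Pi(F,y)$ is lower semicontinuous in the cell probabilities of $F$.

For fixed rational $y$ and $r'$, the sets $\{F\in\cL:J_\Pi(F,y)>r'\}$ are therefore open. Since $\cL$ is a separable metric space, countably many of them have the same union as all of them. List the corresponding partitions, for all rational pairs $(y,r')$, in one sequence. Let $\Pi_s$ be the common refinement of its first $m$ terms, where $m\le s$ is as large as the limit of $\sqrt s$ cells permits. Every listed partition is refined by $\Pi_s$ for all large $s$.

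\emph{Proof of \eqref{eq:J}.} Take rationals $y<\theta_1$ and $0<r'<J(F_i,y)$. Some listed partition $\Pi$ has $J_\Pi(F_i,y)>r'$. This inequality persists for all cell probabilities within $\ell^1$ distance $2\delta$ of those of $F_i$, for some $\delta>0$.

Consider the instance $\cF^{i\to G}$ with $\|G-F_i\|\le\delta$. On $\mathcal E_1(s,t)$, the distribution $F_1$ is feasible in \eqref{eq:klucb}, so $U_1(s,t)>y$. Choose $n_0$ so that $\Pi_s$ refines $\Pi$ and $\sqrt{2u(s,1)}\le\delta$ for $s\ge n_0$. For such $s$, on $\mathcal E_i(s,1)$, Pinsker's inequality gives $J_\Pi(\widehat F_{i,s},y)>r'$. Since $\KL_{\Pi_s}\ge\KL_\Pi$, we get $U_i(s,t)\le y$ whenever $u(s,t)\le r'$. Lemma~\ref{lem:count} now proves \eqref{eq:J}. It remains to bound $J$ from below in the three cases.

\medskip\noindent
\emph{(a)} Let $F\in\cD$ and $\mu(F)<x<y$, with $\cD_y\neq\emptyset$. Take $\eta\in(0,1)$ so small that $(1-\eta)y+\eta\mu(F)\ge x$. Define
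\[
 \mathcal W=\{w\in L^\infty(\lambda):\eta\le w\le\eta+1/\eta\},\qquad\Phi(w,H)=\int f\log w-\int hw+1.
\]
For $H\in\cD_y$, the mixture $H_\eta=(1-\eta)H+\eta F$ belongs to $\cD_x$. Let $w_0=f/h_\eta$, with $w_0=0$ where $f=0$, so that $0\le w_0\le1/\eta$. We have $\int h_\eta w_0=1$, and $\int fw_0\ge1$ by the Cauchy--Schwarz inequality. Hence $\int hw_0\le1$, and
\begin{equation}\label{eq:each}
 \Phi(w_0+\eta,H)\ge\KL(F,H_\eta)-\eta\ge I_1(F,x)-\eta.
\end{equation}

We use Sion's minimax theorem~\cite{Sion} in the following form. If $\Phi$ is concave and upper semicontinuous in a variable $w$ ranging over a compact convex set, and convex and continuous in a variable $H$ ranging over a convex set, then $\max_w\inf_H\Phi=\inf_H\max_w\Phi$.

Here $\mathcal W$ is weak-$*$ compact, and on $\mathcal W$ this topology agrees with the weak topology of $L^2(\lambda)$. The function $\Phi(\cdot,H)$ is concave and $L^2$-continuous on $\mathcal W$, and hence weakly upper semicontinuous. The function $\Phi(w,\cdot)$ is affine and continuous on the convex set $\cD_y$. By \eqref{eq:each}, a single $w\in\mathcal W$ therefore satisfies $\Phi(w,H)\ge I_1(F,x)-\eta$ for all $H\in\cD_y$.

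Approximate $w$ uniformly by a simple function $w'\in\mathcal W$, losing at most $\eta$ in this inequality. Let $\Pi$ be the partition into level sets of $w'$. The inequality $\log z\le z-1$ gives $\KL_\Pi(F,H)\ge\Phi(w',H)$. Letting $\eta\downarrow0$, we obtain $J(F,y)\ge I_1(F,x)$. Thus $J(F_i,\theta_1-)\ge I_1(F_i,\theta_1-)$.

Finally, $I_1(F,\cdot)$ is convex because $\cD$ and $\KL(F,\cdot)$ are convex. It is finite below $\sup_{\cD}\mu$, because $\KL(F,H_\eta)\le\log(1/\eta)$. Hence it is continuous there.

\medskip\noindent
\emph{(b)} In this part we use Lebesgue densities, and $L$ is the common Lipschitz constant. Since $1\ge f(z)\int e^{-L|v|}\,dv$, every density in the class is at most $L/2$. Let $F\in\cD$ with $J(F,y)<\infty$. Let $\Sigma_n$ consist of the intervals $[k/n,(k+1)/n)$ inside $[-n,n)$ and the remaining set $B_n$. Choose $H_n\in\cD_y$ with $\KL_{\Sigma_n}(F,H_n)\le J(F,y)+1/n$.

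The interval $[0,1)$ is a union of cells and has positive $F$-measure. The bound on the divergence thus gives $H_n([0,1))\ge c$ for some $c>0$ independent of $n$. Hence $h_n(z)\ge ce^{-L(1+|z|)}$, and $\log(f/h_n)(z)\le C+L|z|$ with $C$ independent of $n$. On each short interval, both conditional densities are within a factor $e^{L/n}$ of the uniform density. The chain rule now gives
\[
 \KL(F,H_n)\le\KL_{\Sigma_n}(F,H_n)+\frac{2L}n+\int_{B_n}(C+L|z|)\,dF(z)+F(B_n)\log\frac1{F(B_n)}.
\]
The last three terms tend to zero because $F$ has a finite mean. Thus $I_1(F,y)\le J(F,y)$.

Translating $H$ by $a>0$ changes $\KL(F,H)$ by at most $La$. If $\cD$ is closed under translations, then $I_1(F,x)\le I_1(F,x-a)+La$, so $I_1(F,x-)=I_1(F,x)$.

\medskip\noindent
\emph{(c)} Let $\Sigma_n$ consist of the first $n$ points of the common support, as singletons, and the remaining set $B_n$. Then
\[
 \sum_{A\in\Sigma_n}F(A)^\alpha H(A)^{1-\alpha}\le\int f^\alpha h^{1-\alpha}+F(B_n)^\alpha.
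\]
Applying \eqref{eq:sandwich} to the cell probabilities gives $\KL_{\Sigma_n}(F,H)\ge D_\alpha(F,H)-\beta F(B_n)^\alpha$. Take the infimum over $H\in\cD_y$, let $n\to\infty$, and then let $\alpha\uparrow1$. This yields $J(F,y)\ge I_*(F,y)$. \qed

\medskip\noindent
\emph{Corollary~\ref{cor:convex}.} If the mean is upper semicontinuous, Pinsker's inequality gives $I_1(F_i,\theta_1-)>0$ for every suboptimal arm, and Theorem~\ref{thm:exact}(a) applies.

Otherwise there are $H_k\to F$ in $\cD$ and $\epsilon>0$ with $\mu(H_k)\ge\mu(F)+\epsilon$. The mixtures $G_k=(F+H_k)/2$ lie in $\cD$ and have means at least $\mu(F)+\epsilon/2$. Since $|f-g_k|\le g_k$,
\[
 \KL(F,G_k)\le\int\frac{(f-g_k)^2}{g_k}\le\|F-G_k\|\to0.
\]
By convexity, some member of $\cD$ has mean $\mu(F)+\epsilon/4$. Place it on arm $1$, and place $F$ on every other arm. Then $I_1(F,\theta_1)=0$, and \eqref{eq:BK} shows that no policy has regret $O(\log T)$ on every instance. \qed

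\end{document}
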